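\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\g}{\mathfrak g}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Ideal Quantum Gases: Sanov's Theorem, P\'olya Divergence and the Classification of Intermediate Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ideal quantum gas is taken to be any linear map from one-particle Hamiltonians to finite-dimensional many-particle Hamiltonians under which energies add. We determine all continuous, strictly increasing distribution functions that such gases can have in the thermodynamic limit at finite positive density. Up to an integer constant, they are exactly the convergent sums of Bose, Fermi and Boltzmann terms for clusters of particles. No symmetry, commutation relation or factorization of the partition function is assumed. The proof rests on a free energy formula for gases of arbitrary fixed permutation symmetry. When large clusters are negligible, the formula gives a Sanov Theorem whose rate function is an infimal convolution of P\'olya divergences. Within this class of gases, the Acharya--Narayana Swamy distribution of anyons occurs iff its parameter $c$ is nonnegative or $-1/c$ is a positive integer, Gentile statistics of order $M$ occurs iff $M+1$ is a power of two, and Haldane--Wu statistics with $0<g<1$ never occurs.
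\end{abstract}

\section{Introduction}

Let a quantum particle have $N\ge3$ modes, so that its Hamiltonians are the Hermitian $N\times N$ matrices $H$. By an \emph{ideal gas} of $n\ge1$ particles we mean a real-linear map $\Gamma$ from these matrices to the Hermitian operators on a finite-dimensional Hilbert space $\mathcal H\ne0$, such that
\begin{equation}\label{ideal}
\text{each eigenvalue of $\Gamma(H)$ is a sum of $n$ eigenvalues of $H$, repetitions allowed.}
\end{equation}
Write $E_{ij}$ for the matrix units. The occupation numbers $K_l\triangleq\Gamma(E_{ll})$ commute (Lemma \ref{red}), and the partition function is the polynomial $Z_\Gamma(x)\triangleq\tr(x_1^{K_1}\cdots x_N^{K_N})$.

Give the color $i$ to $\alpha_i$ of the modes, $i=1,\dots,m$. The \emph{type} $\nu$ is the probability vector for which $n\nu_i$ is the sum of the $K_l$ of color $i$. Its law under the normalized trace is denoted by $\pi$. For $u\in\mathbb R^m$, the Gibbs law is $\pi_u(\nu)\propto e^{n\langle u,\nu\rangle}\pi(\nu)$, where $-u_i$ is the energy of color $i$ in units of the temperature. Throughout, limits are taken with $m$ fixed and
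\begin{equation}\label{regime}
N\to\infty,\qquad n/N\to\beta\in(0,\infty),\qquad \alpha_i/N\to q_i>0 .
\end{equation}

For bosons and fermions, $\pi$ is the law of the P\'olya--Eggenberger (PE) urn in which $c=1$, respectively $c=-1$, balls are added after each draw. Grendar and Niven \cite{GN} obtained the Sanov Theorem and the Conditional Limit Theorem (CoLT) for the PE urn with integer $c$. Their rate function, the P\'olya divergence, leads to the mean occupation $z/(1-cz)$, $z=e^u$. They offered this as a probabilistic basis for the anyon distribution of \cite{ANS}, and they argued that a sampling scheme should determine its own entropy.

This raises the question of which entropies and distributions quantum mechanics allows. We answer it for the distributions of ideal gases, and P\'olya divergences turn out to be the only building blocks. Every ideal gas is statistically a mixture of \emph{pure} gases, which are indexed by Young diagrams. Theorem \ref{sanov} shows that, on the exponential scale, the rows and columns of these diagrams act as independent PE urns. Our main result, Theorem \ref{main}, then lists all distribution functions. Earlier classifications assume a group representation together with an exact condition on the finite partition function (Section IX). Here only (\ref{ideal}) and the limit (\ref{regime}) are used.

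\section{P\'olya divergence and its mixtures}

Let $p,q$ be probability vectors with $q>0$, and let $s\ge-1$. If $q+sp\ge0$, put
\[
I_s(p\,\|\,q)\triangleq\sum_{i=1}^m p_i\int_0^1\log\frac{p_i(1+st)}{q_i+stp_i}\,dt ,
\]
and otherwise put $I_s=\infty$. Then $I_0$ is the Kullback--Leibler divergence. For $s\neq0$, with $\eta(y)=y\log y$,
\begin{equation}\label{closed}
I_s(p\,\|\,q)=\sum_i\eta(p_i)+\frac1s\Big[\eta(1+s)+\sum_i\big(\eta(q_i)-\eta(q_i+sp_i)\big)\Big].
\end{equation}
This is the P\'olya divergence of \cite{GN} with $s=\beta c$, where $\beta$ is the number of draws per ball. Define
\[
\Lambda_s(u;q)\triangleq\max_p\{\langle u,p\rangle-I_s(p\,\|\,q)\}.
\]
For a Young diagram $\lambda$ with $|\lambda|$ boxes, $s_\lambda$ is the Schur polynomial \cite{Mac}, and $S_\lambda(x)\triangleq s_\lambda(x)/s_\lambda(1,\dots,1)$. Four properties will be used.

1) Convexity and continuity. $I_s(p\,\|\,q)$ is nonnegative and vanishes at $p=q$. Where finite, it is strictly convex in $p$ and continuous in $(s,p,q)$. The function $\Lambda_s(u;q)$ is continuous in $(s,u,q)$.

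2) Projection. $\Lambda_{-1}(u;q)=\langle u,q\rangle$. For $s>-1$ there is $\zeta=\zeta(s,u,q)>0$ such that
\begin{equation}\label{grad}
\frac{\partial\Lambda_s}{\partial u_i}=\frac{q_i\zeta e^{u_i}}{1-s\zeta e^{u_i}},\qquad 1-s\zeta e^{u_i}>0 .
\end{equation}

3) Urn estimate. Let $x$ have $\alpha_i\ge1$ entries equal to $e^{u_i}$, and let $N=\sum\alpha_i$. For a row, and for a column with $r\le N$,
\begin{align*}
\log S_{(r)}(x)&=r\Lambda_{r/N}(u;\alpha/N)+O(\log(N+r)),\\
\log S_{(1^r)}(x)&=r\Lambda_{-r/N}(u;\alpha/N)+O(\log(N+r)).
\end{align*}
The constants depend only on $m$ and $u$.

4) Small $s$. If $|s|\le\min q_i$, then $\max u_i-C(q)\le\Lambda_s(u;q)\le\max u_i$ for all $u$.

\begin{proof}
Continuity of $I_s$ follows from (\ref{closed}) for $s\ne0$ and from the integral near $s=0$. For $s=-1$ the only feasible point is $p=q$. For $s>-1$, the derivative in $p_i$ is $\log[p_i/(q_i+sp_i)]$, up to a term common to all $i$. It is strictly increasing, it is independent of $i$ at $p=q$, and it is infinite where $p_i=0$ or $q_i+sp_i=0$. This gives strict convexity and nonnegativity. It also shows that the unique maximizer in $\Lambda_s$, which is the gradient of $\Lambda_s$, is (\ref{grad}).

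The feasible set $\{p:q+sp\ge0\}$ is compact and varies continuously with $(s,q)$. Indeed, it always contains $q$, and for $s>-1$ mixing a feasible point with $q$ makes all the inequalities strict. Hence $\Lambda_s$ is continuous. In Property 4 every $p$ is feasible, so $I_s$ is bounded.

In Property 3, $S_{(r)}(x)$ and $S_{(1^r)}(x)$ are the expectations of $e^{\sum u_ir_i}$ under the PE laws
\[
\prod_i\binom{\alpha_i+r_i-1}{r_i}\Big/\binom{N+r-1}{r},\qquad \prod_i\binom{\alpha_i}{r_i}\Big/\binom Nr .
\]
By Stirling's formula, the logarithms of these probabilities are $-rI_{\pm r/N}(p\,\|\,\alpha/N)+O(\log(N+r))$, where $p_i=r_i/r$. There are at most $(r+1)^m$ terms. Rounding the maximizing vector $rp$ to adjacent integers with sum $r$ keeps it feasible, and by (\ref{closed}) it costs $O(\log(N+r))$.
\end{proof}

Let $\tau$ be a purely atomic probability measure on the pairs $(k,s)$, $k\in\{1,2,\dots\}$, $s\ge-1$, together with one extra point $\infty$. Put
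\begin{equation}\label{Ltau}
\Lambda_\tau(u)\triangleq\sum_{k,s}\frac{\tau(k,s)}k\,\Lambda_s(ku;q)+\tau(\infty)\max_iu_i .
\end{equation}
The sum can be differentiated term by term, because each $\nabla\Lambda_s$ is a probability vector. When $\tau(\infty)=0$, define the \emph{mixed P\'olya divergence}
\begin{equation}\label{Itau}
I_\tau(p\,\|\,q)\triangleq\min\Big\{\sum_{k,s}\frac{\tau(k,s)}kI_s(p^{k,s}\,\|\,q):\ \sum_{k,s}\tau(k,s)\,p^{k,s}=p\Big\},
\end{equation}
where the $p^{k,s}$ are probability vectors. A countable product of simplices is compact, and the objective is lower semicontinuous. So the minimum is attained, and $I_\tau$ is lower semicontinuous. By Property 1 it is convex, and strictly convex where finite. Maximizing over each $p^{k,s}$ separately shows that its Legendre transform is $\Lambda_\tau$. Hence $I_\tau$ is in turn the Legendre transform of $\Lambda_\tau$.

\section{Reduction to Young diagrams}

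This section is an algebraic preliminary. Call a gas, or its partition function, \emph{pure} if
\begin{equation}\label{pure}
Z_\Gamma(x)=\prod_{k\ge1}s_{\lambda^k}(x_1^k,\dots,x_N^k),\qquad\sum_kk|\lambda^k|=n,
\end{equation}
for some diagrams $\lambda^k$ with at most $N$ rows. Such a gas may be pictured as $|\lambda^k|$ rigid clusters of $k$ particles, with permutation symmetry $\lambda^k$, for each $k$. A gas is \emph{cluster-free} if $Z_\Gamma$ is a sum of Schur polynomials $s_\lambda(x)$. This is the case whenever $\Gamma$ comes from a representation of $U(N)$.

\begin{lem}\label{red}
The occupation numbers of an ideal gas commute. The partition functions of ideal gases are exactly the nonempty finite sums of polynomials (\ref{pure}).
\end{lem}

\begin{proof}
Let $(\rho_\lambda,V_\lambda)$ be the representation of $GL_N$ with character $s_\lambda$. The map $H\mapsto\sum_kk\,d\rho_{\lambda^k}(H)$ on $\bigotimes_kV_{\lambda^k}$ realizes (\ref{pure}), and direct sums realize sums. Conversely, let $\Gamma$ be an ideal gas.

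\emph{Step 1.} Fix any orthonormal basis. By (\ref{ideal}), the characteristic polynomial of $\Gamma(\diag\epsilon)$ is one of finitely many polynomials $\prod_a(t-\langle w^a,\epsilon\rangle)$, where the $w^a$ are nonnegative integer vectors with sum $n$. One choice serves for all $\epsilon$, since $\mathbb R^N$ is not a finite union of proper algebraic sets. By the Motzkin--Taussky theorem \cite{MT}, Hermitian matrices $A,B$ commute if the eigenvalues of $aA+bB$ can be listed as linear functions of $(a,b)$. So $\Gamma$ takes commuting pairs to commuting pairs. Extend $\Gamma$ complex-linearly, note that $\Gamma(1)=n$, and put $\g=\mathfrak{sl}_N(\mathbb C)$.

\emph{Step 2.} A bilinear map on $\g\times\g$ that vanishes on commuting Hermitian pairs factors uniquely through the bracket (cf.\ \cite{Ko,BS}). To see this, note that the map is alternating. For $N\ge3$ we have $\bigwedge^2\g=\g\oplus W\oplus W^*$, where $W\not\cong W^*$ is irreducible with highest weight $(2,0,\dots,0,-1,-1)$, and $W\oplus W^*$ is the kernel of the bracket. The elements $A\wedge B$ with $A,B$ commuting and Hermitian span a nonzero $SU(N)$-submodule of this kernel. It is stable under complex conjugation, so it is the whole kernel.

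\emph{Step 3.} Let $\mathcal V$ be the space of linear maps $F:\g\to\operatorname{End}\mathcal H$ with $[\Gamma(A),F(B)]=0$ for commuting Hermitian $A,B$. It contains $\Gamma|_\g$. By Step 2, each $F\in\mathcal V$ defines a linear map $LF$ through
\[
[\Gamma(A),F(B)]=(LF)([A,B]).
\]
Here $A$ need not be traceless, since $\Gamma(1)$ is scalar. We claim that $LF\in\mathcal V$.

In any orthonormal basis put $K_l=\Gamma(E_{ll})$ and $Y_{ij}=(LF)(E_{ii}-E_{jj})=[\Gamma(E_{ij}),F(E_{ji})]$. Both entries of this bracket commute with $K_i+K_j$, and with $K_l$ for $l\ne i,j$. Hence so does $Y_{ij}$. Choose $l\ne i,j$. From $Y_{ij}=Y_{il}+Y_{lj}$ we get
\[
[K_i,Y_{ij}]=-[K_j,Y_{ij}]=-[K_j,Y_{lj}],
\]
and the last expression commutes with $K_i$. As $\ad K_i$ is diagonalizable, $[K_i,Y_{ij}]=0$. Thus $Y_{ij}$ commutes with every $K_l$, which proves the claim.

\emph{Step 4.} For $i\ne j$ we have $(LF)(E_{ij})=[K_i,F(E_{ij})]$. These $E_{ij}$ span $\g$ as the basis varies, and $K_i$ has spectrum in $\{0,\dots,n\}$. So $\prod_{k=-n}^n(L-k)=0$ on $\mathcal V$. Therefore $\Gamma|_\g=\sum_{k=-n}^nF_k$, where each $F_k$ is a real polynomial in $L$ applied to $\Gamma|_\g$, and
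\begin{equation}\label{eig}
[\Gamma(A),F_k(B)]=kF_k([A,B]).
\end{equation}
The operator $L$ preserves the property $F(A^*)=F(A)^*$, so each $F_k$ has it.

The Lie algebra $\mathfrak L$ generated by $\Gamma(\g)$ contains each $F_k(\g)$, and by (\ref{eig}) these are ideals. The ideal $F_0(\g)$ is central. If $k\ne0$ and $F_k\ne0$, then simplicity of $\g$ shows that $F_k$ is injective and that $F_k(\g)$ is a minimal ideal. Suppose that two such ideals, with indices $j$ and $k$, coincide. Then $F_j^{-1}F_k$ conjugates $k\ad A$ to $j\ad A$ for all $A$. Taking commutators gives $kj=j^2$, so $j=k$. Thus ideals with different indices commute. By (\ref{eig}), the maps $F_k/k$, $k\ne0$, are commuting representations of $\g$.

\emph{Step 5.} Since $\mathfrak L$ is closed under adjoints, we may pass to a direct summand and assume that $\mathcal H$ is irreducible. Then $F_0$ is scalar-valued, and $\mathcal H$ is a tensor product of irreducible representations of $\g$, one for each $k\ne0$. For a rank-one projection $P$,
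\[
\tr\Gamma(P)=\big(F_0(P-1/N)+n/N\big)\dim\mathcal H .
\]
This is an integer that depends continuously on $P$, so $F_0(P-1/N)$ is constant. Summing over an orthonormal basis shows that the constant is zero. Hence $F_0=0$.

Label the $k$th tensor factor (for $k>0$) or its dual (for $k<0$) by a diagram $\lambda(k)$ with fewer than $N$ rows. Then
\[
Z_\Gamma(x)=(x_1\cdots x_N)^a\prod_{k\ne0}s_{\lambda(k)}(x_1^{|k|},\dots,x_N^{|k|})
\]
for a real $a$. Each Schur factor has a monomial free of $x_1$. So $a$ is the least eigenvalue of $K_1$, a nonnegative integer, and the prefactor is a Schur polynomial. Products of Schur polynomials are sums of Schur polynomials, which completes the proof.
\end{proof}

\section{Sanov Theorem for pure gases}

Cut a diagram into \emph{strips} by removing its first row, then the first column of what remains, then the first row of what remains, and so on. There are at most $2\sqrt{|\lambda|}$ strips. To a strip of length $r$ attach $s=r/N$ if it is a row, and $s=-r/N$ if it is a column. The \emph{profile} of the pure gas (\ref{pure}) is the probability measure
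\[
\tau_N\triangleq\sum_k\ \sum_{\text{strips of }\lambda^k}\frac{kr}n\,\delta_{(k,s)} .
\]
Let $B=\sup n/N$. All profiles live on the one-point compactification $\mathcal S$ of $\{(k,s):s\ge-1,\ k|s|\le B\}$, whose added point $\infty$ corresponds to $k\to\infty$. So every sequence of profiles has a weakly convergent subsequence.

A strip has mass $(N/n)k|s|$, and at most $B/\delta$ strips have $|s|\ge\delta$. Hence any limit $\tau$ is purely atomic, and
\begin{equation}\label{quant}
\beta\,\tau(k,s)\ \text{ is an integer multiple of }k|s|\qquad(s\ne0).
\end{equation}

\begin{thm}[Sanov Theorem]\label{sanov}
Assume (\ref{regime}), and let the profiles of a sequence of pure gases converge to $\tau$. Then, for all $u\in\mathbb R^m$,
\begin{equation}\label{free}
\frac1n\log\E_\pi e^{n\langle u,\nu\rangle}\to\Lambda_\tau(u).
\end{equation}
If moreover $\tau(\infty)=0$, then for every set $\Pi$ of probability vectors,
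\[
-\inf_{p\in\Pi^\circ}I_\tau(p\,\|\,q)\le\liminf\frac1n\log\pi(\nu\in\Pi)\le\limsup\frac1n\log\pi(\nu\in\Pi)\le-\inf_{p\in\overline\Pi}I_\tau(p\,\|\,q),
\]
where interior and closure are taken in the simplex.
\end{thm}

The proof uses two inequalities that split off one strip, at the cost of deleting or duplicating one mode.

\begin{lem}[Row and column inequalities]\label{rc}
Let $x_1\ge\dots\ge x_N>0$, $N\ge2$. Let $\lambda$ have a first row of length $r\ge1$ and a first column of length $\ell\le N$. Let $\mu$ be $\lambda$ without its first row, and let $\kappa$ be $\lambda$ without its first column. Then
\begin{align}
S_\mu(x_2,\dots,x_N)&\le\frac{S_\lambda(x)}{S_{(r)}(x)}\le S_\mu(x_1,\dots,x_{N-1}),\label{row}\\
S_\kappa(x_1,\dots,x_N,x_N)&\le\frac{S_\lambda(x)}{S_{(1^\ell)}(x)}\le S_\kappa(x_1,x_1,\dots,x_N).\label{col}
\end{align}
\end{lem}

\begin{proof}
A Schur polynomial of a matrix means its value at the eigenvalues. It is nondecreasing in the order of positive semidefinite matrices, because its coefficients are nonnegative. Put $X=\diag x$.

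\emph{Rows.} Let $Y=UXU^*$ with $U$ Haar distributed on $U(N)$. By Schur's lemma, $\E\rho_\lambda(Y)$ is the scalar $S_\lambda(x)$. Its matrix element at a highest weight vector gives the Gelfand--Naimark formula
\begin{equation}\label{gn}
S_\lambda(x)=\E\prod_{j=1}^N\Delta_j(Y)^{\lambda_j-\lambda_{j+1}},
\end{equation}
where $\Delta_j$ is the $j$th leading principal minor. In particular $S_{(r)}(x)=\E Y_{11}^r$.

Let $Y'$ be the Schur complement of $Y_{11}$, so that $\Delta_j(Y)=Y_{11}\Delta_{j-1}(Y')$. Conjugation by $1\oplus V$, $V\in U(N-1)$, preserves the law of $Y$, fixes $Y_{11}$ and conjugates $Y'$ by $V$. Averaging over $V$ and applying (\ref{gn}) to $Y'$ gives
\[
S_\lambda(x)=\E\big[Y_{11}^r\,S_\mu(Y')\big].
\]
The inverse of $Y'$ is a principal submatrix of $Y^{-1}$. By interlacing, the $j$th largest eigenvalue of $Y'$ lies in $[x_{j+1},x_j]$. This proves (\ref{row}).

\emph{Columns.} Let $G$ be an $\ell\times N$ matrix of independent standard complex Gaussians, and put $M=GXG^*$. Unitary invariance makes $\E\rho_\lambda(G^*G)$ a scalar. Therefore
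\begin{equation}\label{wish}
\E s_\lambda(M)=\E s_\lambda(XG^*G)=a\,S_\lambda(x),
\end{equation}
with $a>0$ independent of $x$. As $M$ is $\ell\times\ell$, the Cauchy--Binet formula gives
\[
s_\lambda(M)=\det M\cdot s_\kappa(M)=\sum_{|J|=\ell}\Big(\prod_{j\in J}x_j\Big)|\det G_J|^2s_\kappa(M),
\]
where $G_J$ consists of the columns in $J$.

Fix $J$ and write $M=G_JX_JG_J^*+R$. Here $X_J=\diag(x_j)_{j\in J}$, and $R\ge0$ is independent of $G_J$. Weight the law of $G$ by $|\det G_J|^2/\ell!$, which has mean one. Under the new law $G_J=W^{1/2}U$, where $W,U,R$ are independent, $U$ is Haar distributed on $U(\ell)$, and $W$ has density proportional to $\det W\,e^{-\tr W}$. This is the Wishart law with $\ell+1$ degrees of freedom. So if $V$ is an independent, uniformly distributed $\ell\times(\ell+1)$ matrix with orthonormal rows, then $W^{1/2}V$ is a standard Gaussian matrix. By (\ref{wish}) for $\kappa$ in $N+1$ variables, for any $y>0$,
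\[
\E s_\kappa\big(W^{1/2}V(X_J\oplus y)V^*W^{1/2}+R\big)=a'S_\kappa(x,y),
\]
with $a'>0$ independent of $x$, $y$ and $J$.

The matrix $V(X_J\oplus y)V^*$ is unitarily invariant. It thus has the law of $UDU^*$, where $D$ is the diagonal matrix of its decreasingly ordered eigenvalues and is independent of $U$. By interlacing, $D\ge X_J$ if $y=x_1$, and $D\le X_J$ if $y=x_N$. Since $M=W^{1/2}UX_JU^*W^{1/2}+R$, monotonicity of $s_\kappa$ gives, in terms of the original law,
\[
a'S_\kappa(x,x_N)\le\frac1{\ell!}\,\E\big[|\det G_J|^2s_\kappa(M)\big]\le a'S_\kappa(x,x_1).
\]
Multiply by $\prod_{j\in J}x_j$ and sum over $J$. This gives (\ref{col}) with the middle term multiplied by a constant independent of $x$. Taking $x=(1,\dots,1)$ shows that the constant is $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sanov}]
Let $x$ have $\alpha_i$ entries equal to $e^{u_i}$, and write $x^k=(x_1^k,\dots,x_N^k)$. Then $\E_\pi e^{n\langle u,\nu\rangle}=\prod_kS_{\lambda^k}(x^k)$. We compare $\log S_{\lambda^k}(x^k)$ with
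\[
A_k\triangleq\sum_{\text{strips of }\lambda^k}r\,\Lambda_s(ku;q).
\]
Fix $k_0$ so large that $n/k_0\le\frac12\min\alpha_i$ for all large $N$.

Let $k\le k_0$. Apply the upper bounds in (\ref{row}) and (\ref{col}) alternately until the diagram is exhausted, and do the same with the lower bounds. Each procedure gives a product with one factor per strip. A row contributes $S_{(r)}$ in $N$ variables, and a column contributes $S_{(1^r)}$ in $N-1$ variables. Each step deletes or duplicates one variable, and there are at most $2\sqrt n$ steps. So in every factor, $\alpha_i+O(\sqrt n)$ of the variables equal $e^{ku_i}$.

By Property 3, and by uniform continuity of $\Lambda$ on compact sets, the logarithm of each factor is $r\Lambda_s(ku;q)+r\cdot o(1)+O(\log N)$, uniformly over the strips. Hence
\[
\log S_{\lambda^k}(x^k)=A_k+o(n)+O(\sqrt n\log N)=A_k+o(n).
\]

Let $k>k_0$, write $\lambda=\lambda^k$, and let $u_i$ be a largest coordinate of $u$. The contents $c(\square)$ of the boxes satisfy $|c(\square)|\le|\lambda|\le\alpha_i/2$. Keeping only the variables of color $i$ and using the hook-content formula gives
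\[
1\ge e^{-k|\lambda|u_i}S_\lambda(x^k)\ge\prod_{\square\in\lambda}\frac{\alpha_i+c(\square)}{N+c(\square)}\ge\Big(\frac{\alpha_i}{3N}\Big)^{|\lambda|}.
\]
For large $N$, Property 4 applies to every strip of $\lambda$. So $|\log S_{\lambda^k}(x^k)-A_k|\le C|\lambda^k|$, with $C$ depending only on $q$. Moreover $\sum_{k>k_0}|\lambda^k|\le n/k_0$.

Since $k_0$ can be taken arbitrarily large,
\[
\frac1n\log\E_\pi e^{n\langle u,\nu\rangle}=\frac1n\sum_kA_k+o(1)=\int\frac1k\Lambda_s(ku;q)\,d\tau_N+o(1).
\]
By Properties 1 and 4, the integrand extends continuously to $\mathcal S$, with value $\max u_i$ at $\infty$. This proves (\ref{free}).

If $\tau(\infty)=0$, then $\Lambda_\tau$ is finite and differentiable on $\mathbb R^m$. The G\"artner--Ellis theorem \cite[Thm.~2.3.6]{DZ} then gives the large deviation bounds, and the rate is the Legendre transform $I_\tau$ of $\Lambda_\tau$.
\end{proof}

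\begin{ex}\upshape
Take $Z_\Gamma=s_\lambda$. A single row gives $I_\beta$ and a single column gives $I_{-\beta}$; these are the cases $c=\pm1$ of \cite{GN}. A hook with equal arm and leg gives the minimum of $\frac12I_{\beta/2}(p'\,\|\,q)+\frac12I_{-\beta/2}(p''\,\|\,q)$ over $p'+p''=2p$. If the longest row and the longest column are $o(n)$, the rate is the Kullback--Leibler divergence, whatever the shape.
\end{ex}

The condition $\tau(\infty)=0$ cannot be dropped from the second assertion: for a single cluster of $n$ particles the type is always a vertex of the simplex, and the rate is not convex.

\section{Conditional Limit Theorem}

\begin{thm}[CoLT and Gibbs conditioning]\label{colt}
In the setting of Theorem \ref{sanov}, let $\tau(\infty)=0$. Let $\Pi$ be closed and convex, and let $I_\tau(\cdot\,\|\,q)$ be finite at some interior point of $\Pi$. Then $I_\tau(\cdot\,\|\,q)$ has a unique minimizer $\hat p$ on $\Pi$, and for every $\epsilon>0$,
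\[
\pi\big(\|\nu-\hat p\|<\epsilon\ \big|\ \nu\in\Pi\big)\to1 .
\]
If the $n$ colors are listed in uniformly random order, then under the same conditioning any fixed number of them are asymptotically independent with law $\hat p$.
\end{thm}

\begin{proof}
The minimizer exists by lower semicontinuity and is unique by strict convexity. Moving from $\hat p$ toward the given interior point shows, by convexity, that the infimum over $\Pi^\circ$ is $I_\tau(\hat p\,\|\,q)$. The infimum over the compact set $\{p\in\Pi:\|p-\hat p\|\ge\epsilon\}$ is strictly larger. Theorem \ref{sanov} now gives the limit. Given $\nu$, the listed colors are drawn without replacement from $n\nu$, which gives the last assertion.
\end{proof}

\section{The distribution functions of ideal gases}

We return to arbitrary ideal gases. Let $T$ be an open interval, however short. Let $\varphi:T\to(0,\infty)$ be continuous and strictly increasing, and let $\beta\in\varphi(T)$. A sequence of ideal gases with $N\to\infty$ and $n/N\to\beta$ has the \emph{distribution function} $\varphi$ if the following holds. For every coloring as in (\ref{regime}) and every $u\in T^m$ with $\sum_iq_i\varphi(u_i)=\beta$,
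\begin{equation}\label{df}
\nu_i\to\hat p_i\triangleq q_i\varphi(u_i)/\beta\quad\text{in $\pi_u$-probability},\qquad i=1,\dots,m.
\end{equation}
In words, a mode of color $i$ holds $\varphi(u_i)$ particles on average. The condition on $u$ fixes the chemical potential, which does not affect $\pi_u$.

\begin{thm}[Classification]\label{main}
Let $\varphi$ and $\beta$ be as above. Some sequence of ideal gases with $n/N\to\beta$ has the distribution function $\varphi$ iff, for $u\in T$ and $z=e^u$,
\begin{equation}\label{class}
\varphi(u)=c_0+\sum_{k\ge1}\gamma_kz^k+\sum_j\frac{k_j|b_j|z^{k_j}}{1-b_jz^{k_j}} .
\end{equation}
Here $c_0\ge0$ and $k_j\ge1$ are integers, $\gamma_k\ge0$, and the $b_j$ are at most countably many nonzero reals, repetitions allowed. On $T$ the denominators are positive and the series converge.

The gases can be chosen cluster-free iff (\ref{class}) holds with $\gamma_k=0$ for $k>1$ and all $k_j=1$.
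\end{thm}

Terms with $b_j>0$ are Bose terms, those with $b_j<0$ are Fermi terms, and the $\gamma_kz^k$ are Boltzmann terms. The constant $c_0$ accounts for completely filled Fermi species.

\begin{proof}
The constructions below introduce no new cluster sizes, so they also prove the cluster-free assertion.

\emph{Necessity at finitely many points.} Take $u_1<\dots<u_m$ in $T$ with $\varphi(u_1)<\beta<\varphi(u_m)$. Choose $q>0$ with $\sum q_i\varphi(u_i)=\beta$, and a coloring with $\alpha/N\to q$. By (\ref{df}), $\E_{\pi_u}\|\nu-\hat p\|\to0$. By Lemma \ref{red}, $\pi_u$ is a mixture of Gibbs laws of pure gases. For each $N$ select one of these for which the expected distance is no larger. Pass to a subsequence along which their profiles converge to some $\tau$.

For the selected gases, the left side of (\ref{free}) is a convex function whose gradient at $u$ is the Gibbs mean of $\nu$. This gradient tends to $\hat p$. The limit $\Lambda_\tau$ is differentiable at $u$, even if $\tau(\infty)>0$, because $u$ has a unique largest coordinate. Gradients of convergent convex functions converge wherever the limit is differentiable. So $\hat p=\nabla\Lambda_\tau(u)$. By (\ref{grad}) and (\ref{Ltau}), for $i<m$,
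\[
\varphi(u_i)=\sum_k\beta\tau(k,-1)+\sum_{k,\ s>-1}\beta\tau(k,s)\frac{\zeta_{k,s}e^{ku_i}}{1-s\zeta_{k,s}e^{ku_i}},
\]
where $\zeta_{k,s}=\zeta(s,ku,q)$ does not depend on $i$. By (\ref{quant}), the right side has the form (\ref{class}), with $b=s\zeta_{k,s}$ for $s\ne0$. Thus $\varphi$ agrees at $u_1,\dots,u_{m-1}$ with a function that has the form (\ref{class}) on $(-\infty,u_{m-1}]$.

\emph{Passage to the whole interval.} The class (\ref{class}) is invariant under translation of $u$, so we may assume $0\in T$. Let $D\ni0$ be countable and dense in $T$. Exhausting $D$ by finite sets gives functions $\Psi_1,\Psi_2,\dots$ of the form (\ref{class}) with this property: for each $v\in D$ and all large $h$, $\Psi_h$ is defined on $(-\infty,v]$ and $\Psi_h(v)=\varphi(v)$.

For $t\le1$ put
\[
e_{k,t}(u)\triangleq\frac{e^{ku}}{1-t+te^{ku}} .
\]
A term $k|b|z^k/(1-bz^k)$ with $b<1$ equals $k|t|e_{k,t}(u)$, where $t=-b/(1-b)<1$. Further, $z^k=e_{k,0}(u)$ and $e_{k,1}=1$. So, on an interval containing $0$, the form (\ref{class}) is equivalent to
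\begin{equation}\label{meas}
\sum_k\int e_{k,t}(u)\,\sigma_k(dt),
\end{equation}
where each $\sigma_k$ is a nonnegative multiple of $\delta_0$ plus a sum of atoms $k|t|\delta_t$ with $t\le1$.

Let $\sigma_{h,k}$ be the measures of $\Psi_h$. For large $h$ their total mass is $\Psi_h(0)=\varphi(0)$, so they live on $[-\varphi(0),1]$. Along a subsequence, $\sigma_{h,k}$ converges weakly to some $\sigma_k$ for every $k$. Each $\sigma_k$ is again of the kind described, since at most $\varphi(0)/\delta$ atoms have $|t|\ge\delta$.

Fix $u<v$ in $D$. For large $h$, $\sigma_{h,k}$ lives on the compact set of $t\in[-\varphi(0),1]$ with $1-t+te^{kv}\ge0$. On this set $1-t+te^{ku}>0$, so $e_{k,t}(u)$ is continuous in $t$. Hence each of the integrals in (\ref{meas}) converges as $h\to\infty$.

It remains to control large $k$. For $t\le0$ in the support we have $e_{k,t}(u)\le e^{-k(v-u)}e_{k,t}(v)$. An atom at $t>0$ satisfies $kt\,e_{k,t}(v)\le\varphi(v)$. If $k\ge2\varphi(v)$, this gives $te^{kv}\le1-t$, and so $e_{k,t}(u)\le2e^{-k(v-u)}e_{k,t}(v)$. Thus, for $k_0\ge2\varphi(v)$, the terms with $k>k_0$ contribute at most $2\varphi(v)e^{-k_0(v-u)}$ to $\Psi_h(u)$, uniformly in large $h$.

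It follows that $\varphi$ equals (\ref{meas}) on $D$, and that the denominators are positive throughout $T$. Since (\ref{meas}) is nondecreasing and $\varphi$ is continuous, they are equal on $T$.

\emph{Sufficiency.} Given (\ref{class}), put
\begin{equation}\label{Z}
Z(z)\triangleq z^{c_0}\exp\Big(\sum_k\frac{\gamma_kz^k}k\Big)\frac{\prod_{b_j<0}(1+|b_j|z^{k_j})}{\prod_{b_j>0}(1-b_jz^{k_j})}=\sum_{r\ge0}a_rz^r .
\end{equation}
Convergence of (\ref{class}) gives $\sum_j|b_j|z^{k_j}<\infty$ for $\log z\in T$. So $Z$ converges for $|z|<e^{\sup T}$, its coefficients are nonnegative, and $\varphi(u)=zZ'(z)/Z(z)$.

Expand $\prod_lZ(x_l)$ using
\[
\sum_lx_l^k=s_{(1)}(x^k),\quad\prod_l(1+bx_l^k)=\sum_rb^rs_{(1^r)}(x^k),\quad\prod_l\frac1{1-bx_l^k}=\sum_rb^rs_{(r)}(x^k).
\]
Its part of degree $n$ is a nonnegative combination of the finitely many pure polynomials. Suppose that this part is nonzero. Scale it so that all nonzero coefficients are at least $1$, and round them up to integers. By Lemma \ref{red} the result is the partition function of an ideal gas. Rounding at most doubles each coefficient, so
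\begin{equation}\label{dom}
\pi_u\le2\,Q_u\Big(\,\cdot\ \Big|\ \sum_lK_l=n\Big).
\end{equation}
Here, under $Q_u$, the $K_l$ are independent, and a mode of color $i$ has $Q_u(K_l=r)\propto a_re^{ru_i}$ and mean $\varphi(u_i)$.

Let $d$ be the greatest common divisor of the numbers $r-c_0$ with $a_r>0$. It is positive because $\varphi$ is not constant. Choose $n\equiv c_0N\pmod d$ with $n/N\to\beta$. Given a coloring and $u$ as in (\ref{df}), choose integers $n_i\equiv c_0\alpha_i\pmod d$ with $\sum n_i=n$ and $n_i/\alpha_i\to\varphi(u_i)$. Put $u_i'=\varphi^{-1}(n_i/\alpha_i)$, so that $u'\to u$.

The lattice local central limit theorem holds uniformly for parameters in compact subsets of $T$. It shows that the color totals equal $(n_1,\dots,n_m)$ with $Q_{u'}$-probability of order $N^{-m/2}$. On that event $dQ_u/dQ_{u'}=e^{o(N)}$. Hence $Q_u(\sum K_l=n)=e^{-o(N)}$. In particular, the part of degree $n$ is nonzero for large $N$.

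Since $T$ is open, Chernoff's bound makes it exponentially unlikely under $Q_u$ that a color total differs from $\alpha_i\varphi(u_i)$ by more than $\epsilon N$. Together with (\ref{dom}), this proves (\ref{df}).
\end{proof}

\section{Applications and implications}

Many proposed distributions are given as $\varphi(u)=zZ_0'(z)/Z_0(z)$, where $Z_0$ is analytic and positive on $[0,e^{\sup T})$ and $Z_0(0)=1$. If such a $\varphi$ has the form (\ref{class}), then $Z_0$ equals the function (\ref{Z}) by analytic continuation. The corollaries below therefore hold for every interval $T$ on which the distribution is defined and positive, and for every $\beta\in\varphi(T)$. In particular, the distributions they exclude are excluded at arbitrarily low density. We say that $\varphi$ \emph{occurs} if it is the distribution function of a sequence of ideal gases.

\subsection{Distribution of anyons}

\begin{cor}
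The distribution $z/(1-cz)$ of \cite{ANS}, with $c\in\mathbb R$, occurs iff $c\ge0$ or $-1/c$ is a positive integer. It occurs for cluster-free gases iff $c=0$ or $1/c$ is an integer.
\end{cor}

\begin{proof}
For $c\ge0$ take $\gamma_k=c^{k-1}$. If $1/c$ is an integer, take $1/|c|$ terms with $k_j=1$ and $b_j=c$. Conversely, for $c\neq0$ we have $Z_0=(1-cz)^{-1/c}$. If $c<0$, its coefficients are nonnegative only when $-1/c$ is an integer. In the cluster-free case (\ref{Z}) is meromorphic in the plane, which forces $1/c\in\mathbb Z$.
\end{proof}

For an integer $c\ge1$, the PE urn is exactly an ideal gas. Indeed, $n!$ times the part of degree $n$ of $\prod_l(1-cx_l)^{-1/c}$ is
\[
\sum_{\sigma\in\mathfrak S_n}\ \prod_{\text{cycles $C$ of }\sigma}c^{|C|-1}\big(x_1^{|C|}+\dots+x_N^{|C|}\big),
\]
a sum of pure polynomials. So the quantum reading of the urn suggested in \cite{GN} is realized by ideal gases for all integers $c\ge-1$, although clusters are unavoidable when $c\ge2$. For integers $c\le-2$ no ideal gas realizes it, even in the limit.

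\subsection{Gentile statistics}

Gentile's distribution \cite{Gen} admits at most $M\ge1$ particles per mode, and $Z_0=1+z+\dots+z^M$.

\begin{cor}
Gentile's distribution occurs iff $M+1$ is a power of two. It occurs for cluster-free gases iff $M=1$.
\end{cor}

\begin{proof}
If $M+1=2^J$, then $Z_0=\prod_{j=0}^{J-1}(1+z^{2^j})$. Conversely, let $Z_0$ equal (\ref{Z}). The product dominates each of its partial products coefficientwise, so it consists of finitely many Fermi factors $1+|b_j|z^{k_j}$. The zeros of $Z_0$ lie on the unit circle, so every $|b_j|=1$. Setting $z=1$ shows that $M+1$ is a power of two. If all $k_j=1$, then $Z_0=(1+z)^M$, and so $M=1$.
\end{proof}

For every $M$ the classical allocation scheme with these weights exists. The obstruction for $M=2,4,5,6,8,\dots$ comes from the requirement that $\Gamma$ be linear on Hamiltonians that do not commute.

\subsection{Exclusion statistics}

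The Haldane--Wu distribution \cite{Hal,Wu} is $1/(w+g)$, where $w^g(1+w)^{1-g}=1/z$. The values $g=0$ and $g=1$ give bosons and fermions.

\begin{cor}
For $0<g<1$ the Haldane--Wu distribution does not occur.
\end{cor}

\begin{proof}
Here $Z_0=1+1/w$ solves $Z_0-1=zZ_0^{1-g}$. It is analytic along $[0,\infty)$ and grows there like $z^{1/g}$. If its coefficients were nonnegative, it would be entire by Pringsheim's theorem, and hence a polynomial of degree $M=1/g\ge2$. The identity $(Z_0-1)^M=z^MZ_0^{M-1}$ would then fail at any zero of $Z_0$.
\end{proof}

\subsection{Maximum entropy methods}

Suppose that, for every coloring, the types of a sequence of ideal gases obey a large deviation principle at speed $N$ with rate $\sum_iq_if(\beta p_i/q_i)$. Let $f$ be convex, and let it be differentiable and strictly convex near $\beta$. Tilting by $e^{n\langle u,\nu\rangle}$ gives (\ref{df}) with $\varphi=(f')^{-1}$ near $f'(\beta)$. So an entropy of this sum form can be justified by a Sanov Theorem for ideal gases only if $(f')^{-1}$ locally has the form (\ref{class}).

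\subsection{Scope}

The results concern gases that satisfy (\ref{ideal}) exactly, in the limit (\ref{regime}). Planar anyons in the sense of Leinaas and Myrheim \cite{LM}, and interacting models that display exclusion statistics, are not of this kind and are not ruled out. The corollaries decide when their proposed distributions can also be produced by an ideal gas.

\section{Summary}

The free energy of a pure ideal gas is a sum of P\'olya free energies, one for each row or column strip of its Young diagrams. When large clusters are negligible, the corresponding mixture of P\'olya divergences governs its Sanov Theorem and its CoLT. From the free energy formula we obtained the complete list (\ref{class}) of distribution functions of ideal gases at finite density. The list settles, for such gases, the status of the Acharya--Narayana Swamy, Gentile and Haldane--Wu distributions.

\section{Notes on literature}

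The P\'olya divergence and its link with intermediate statistics are due to Grendar and Niven \cite{GN,NG}. Schur polynomials were used as partition functions for general permutation symmetry by Chaturvedi \cite{Ch}.

The closest earlier classification is that of Medina S\'anchez and Daki\'c \cite{MD}. They assume a representation of $U(N)$ whose character is exactly a product $\prod_lZ(x_l)$, and they apply the theory of totally positive sequences. In the cluster-free case, (\ref{Z}) is the Edrei--Thoma class \cite{Th} of that theory. Theorem \ref{main} shows that this class remains complete when the product form is dropped and only a limiting distribution is required. It also determines what is added when the representation is dropped. For instance, $Z=1+z^2$ is excluded in \cite{MD}, and here it describes fermionic pairs. Zhou et al.\ \cite{Zh} exclude Gentile statistics at finite particle number under the assumption of Schur positivity. The paraparticles of Wang and Hazzard \cite{WH} carry representations of $\mathfrak{gl}_N$ and are cluster-free in our sense. The negative single-mode weights of exclusion statistics were observed in \cite{NW,Po}.

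Lemma \ref{red} builds on \cite{MT} and on the factorization through the bracket that Bre\v sar and \v Semrl \cite{BS} used for commutativity preservers. Describing a large diagram by its scaled rows and columns is an idea of Vershik and Kerov \cite{VK}. Asymptotics of normalized Schur polynomials are known for boundedly many variables different from $1$ \cite{GP}, and for diagrams with order $N^2$ boxes \cite{BGH}. Gorin and Sun \cite{GS} give fine asymptotics of the related Bessel functions in a regime that corresponds to boundedly many hooks, and they also use the Cholesky form of (\ref{gn}). Theorem \ref{sanov} treats arbitrary shapes with order $N$ boxes, which may have order $\sqrt N$ hooks. The proof of (\ref{row}) adapts the interlacing argument of Collins and \'Sniady \cite{CS} for spherical integrals. We know of no earlier source for (\ref{col}).

\begin{thebibliography}{99}
\bibitem{GN} M. Grendar and R. K. Niven, ``The P\'olya urn: limit theorems, P\'olya divergence, maximum entropy and maximum probability,'' arXiv preprint, Dec. 2006.
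\bibitem{ANS} R. Acharya and P. Narayana Swamy, ``Statistical mechanics of anyons,'' \emph{J. Phys. A}, vol. 27, 1994.
\bibitem{Mac} I. G. Macdonald, \emph{Symmetric Functions and Hall Polynomials}, 2nd ed. Oxford Univ. Press, 1995.
\bibitem{MT} T. S. Motzkin and O. Taussky, ``Pairs of matrices with property L,'' \emph{Trans. Amer. Math. Soc.}, vol. 73, 1952.
\bibitem{Ko} B. Kostant, ``Eigenvalues of a Laplacian and commutative Lie subalgebras,'' \emph{Topology}, vol. 3, suppl. 2, 1965.
\bibitem{BS} M. Bre\v sar and P. \v Semrl, ``On bilinear maps on matrices with applications to commutativity preservers,'' \emph{J. Algebra}, vol. 301, 2006.
\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{Gen} G. Gentile, ``Osservazioni sopra le statistiche intermedie,'' \emph{Nuovo Cimento}, vol. 17, 1940.
\bibitem{Hal} F. D. M. Haldane, ``\,`Fractional statistics' in arbitrary dimensions: a generalization of the Pauli principle,'' \emph{Phys. Rev. Lett.}, vol. 67, 1991.
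\bibitem{Wu} Y.-S. Wu, ``Statistical distribution for generalized ideal gas of fractional-statistics particles,'' \emph{Phys. Rev. Lett.}, vol. 73, 1994.
\bibitem{LM} J. M. Leinaas and J. Myrheim, ``On the theory of identical particles,'' \emph{Nuovo Cimento B}, vol. 37, 1977.
\bibitem{NG} R. K. Niven and M. Grendar, ``Generalized Maxwell-Boltzmann, Bose-Einstein, Fermi-Dirac and Acharya-Swamy statistics and the P\'olya urn model,'' arXiv:0808.2102.
\bibitem{Ch} S. Chaturvedi, ``Canonical partition functions for parastatistical systems of any order,'' \emph{Phys. Rev. E}, vol. 54, 1996.
\bibitem{MD} N. Medina S\'anchez and B. Daki\'c, ``Reconstruction of quantum particle statistics: bosons, fermions, and transtatistics,'' arXiv:2306.05919.
\bibitem{Th} E. Thoma, ``Die unzerlegbaren, positiv-definiten Klassenfunktionen der abz\"ahlbar unendlichen, symmetrischen Gruppe,'' \emph{Math. Z.}, vol. 85, 1964.
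\bibitem{Zh} C.-C. Zhou, Y.-Z. Chen, S. A. Chen, Y. Shen, F.-L. Zhang and W.-S. Dai, ``Kostka numbers constrain particle exchange statistics beyond fermions and bosons,'' arXiv:2505.17361.
\bibitem{WH} Z. Wang and K. R. A. Hazzard, ``Particle exchange statistics beyond fermions and bosons,'' \emph{Nature}, vol. 637, 2025.
\bibitem{NW} C. Nayak and F. Wilczek, ``Exclusion statistics: low-temperature properties, fluctuations, duality, and applications,'' \emph{Phys. Rev. Lett.}, vol. 73, 1994.
\bibitem{Po} A. P. Polychronakos, ``Probabilities and path-integral realization of exclusion statistics,'' \emph{Phys. Lett. B}, vol. 365, 1996.
\bibitem{VK} A. M. Vershik and S. V. Kerov, ``Asymptotic theory of characters of the symmetric group,'' \emph{Funct. Anal. Appl.}, vol. 15, 1981.
\bibitem{GP} V. Gorin and G. Panova, ``Asymptotics of symmetric polynomials with applications to statistical mechanics and representation theory,'' arXiv:1301.0634.
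\bibitem{BGH} S. Belinschi, A. Guionnet and J. Huang, ``Large deviation principles via spherical integrals,'' arXiv:2004.07117.
\bibitem{GS} V. Gorin and Y. Sun, ``Gaussian fluctuations for products of random matrices,'' arXiv:1812.06532.
\bibitem{CS} B. Collins and P. \'Sniady, ``New scaling of Itzykson--Zuber integrals,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 43, 2007.
\end{thebibliography}

\end{document}
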